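# A Direct Proof of the Exceptional Family Theorem for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Han, and Qi proved that a finite-dimensional variational inequality with a continuous mapping has a solution or an exceptional family, provided that the feasible set is defined by differentiable convex inequalities and affine equations and satisfies the Slater condition. This paper gives a short proof under the same assumptions. The Brouwer theorem is applied to one explicit mapping, whose fixed point supplies the required point together with all its multipliers. The Karush–Kuhn–Tucker theorem, the Hartman–Stampacchia theorem, projections onto the feasible set, and degree theory are not used.

**Key Words.** Variational inequalities, exceptional families, Brouwer fixed-point theorem, Lagrange multipliers, existence theorems.

## 1. Introduction

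A continuous variational inequality on an unbounded closed convex set may have no solution, and exceptional families describe how this failure occurs. They originate in the work of Smith (Ref. 1) and of Isac, Bulavski, and Kalashnikov (Ref. 2) on complementarity problems. Zhao (Ref. 3) carried the notion over to polyhedral sets. Zhao, Han, and Qi (Ref. 4) treated sets given by differentiable convex inequalities and affine equations under the Slater condition. Their main result, Theorem 2.1 of Ref. 4, states that a continuous problem on such a set has a solution or an exceptional family.

The proofs known to us have two stages. The first stage finds a point at which a certain vector is normal to a convex set. In Ref. 4, this is done by intersecting the feasible set with a ball and applying the Hartman–Stampacchia theorem (Ref. 5); a related recent truncation argument appears in Ref. 6, Section 8.6. One can use instead the topological degree (Ref. 7) or the Leray–Schauder alternative (Ref. 8), applied to a projection equation. The second stage expresses the normal vector through the gradients of the constraints. It requires the Karush–Kuhn–Tucker (KKT) theorem, which has its own proof by separation, the Farkas lemma, or penalization. These arguments are brief when the theorems behind both stages are quoted, but much of the work then lies in those theorems.

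In this paper, we remove the second stage and reduce the first to the Brouwer theorem. The multipliers are treated as unknowns in the unit ball, and the given mapping is weighted by their distance to the unit sphere. The fixed-point equation is then the required multiplier equation. One convexity inequality finishes the proof: at the Slater point it shows that the weight is positive, and at a general feasible point it identifies a solution.

The individual devices are classical. The radial retraction is used as in Schaefer (Ref. 9), the primal-dual step is that of Arrow, Hurwicz, and Uzawa (Ref. 10), and the weight is a multiplier in the sense of John (Ref. 11). Controlling multipliers by means of a Slater point is standard in convex programming. The Brouwer theorem has also been used in proofs of multiplier rules; see Blot (Ref. 12) and the references there. Basile, De Simone, and Tarantino (Ref. 13) solve the multiplier equations for one linear constraint without first finding a maximizer. Our contribution is the combination of the classical devices in the mapping (7) below, which we have not found in the literature.

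Section 2 contains the theorem and its complete proof. Section 3 shows that the multiplier rule is a by-product of the proof, and that the theorem in turn implies the Brouwer theorem. Section 4 gives the conclusions.

## 2. Exceptional Families and the Alternative Theorem

Throughout the paper,

$$X=\{x\in R^n:\ g(x)\le 0,\ h(x)=0\},$$

where the components of $g:R^n\to R^m$ are convex and differentiable and $h:R^n\to R^l$ is affine. We write $\nabla g(x)$ for the Jacobian of $g$ and $A$ for the constant Jacobian of $h$. We assume the Slater condition: there is a point $x^0$ with

$$g(x^0)<0,\qquad h(x^0)=0. \tag{1}$$

Given $F:X\to R^n$, the problem VI$(X,F)$ asks for a point $x\in X$ such that

$$(y-x)^TF(x)\ge 0,\qquad \forall y\in X.$$

We use three standard facts.

(F1) *Brouwer theorem.* A continuous mapping of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

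(F2) *Tietze theorem.* A continuous mapping from a closed subset of $R^n$ into $R^n$ extends continuously to all of $R^n$.

(F3) A differentiable convex function on $R^n$ has a continuous gradient (Ref. 14, Corollary 25.5.1).

Norms are Euclidean, $B_r$ is the closed ball of radius $r>0$ about the origin, and $v^+$ is the componentwise positive part of $v$. The radial retraction onto $B_r$ is the continuous mapping

$$\rho_r(z)=rz/\max\{r,\|z\|\}.$$

It is clear from this formula that, if $p=\rho_r(z)$, then

$$z=(1+s)p\quad\text{for some } s\ge0,\qquad s=0\ \text{ unless }\ \|p\|=r. \tag{2}$$

**Definition 2.1.** See Ref. 4. Points $x^\alpha\in X$, given for all large $\alpha$, form an exceptional family for VI$(X,F)$ if $\|x^\alpha\|\to\infty$ as $\alpha\to\infty$ and, for each $\alpha$, there are $\mu^\alpha>0$, $\lambda^\alpha\in R^m_+$, and $u^\alpha\in R^l$ with

$$F(x^\alpha)=-\mu^\alpha x^\alpha-\big(\nabla g(x^\alpha)^T\lambda^\alpha+A^Tu^\alpha\big)/2, \tag{3}$$

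$$\lambda^\alpha_i g_i(x^\alpha)=0,\qquad i=1,\dots,m. \tag{4}$$

**Theorem 2.1.** Let $X$ be as above, with Slater point $x^0$, and let $F:X\to R^n$ be continuous. For each $\alpha>\|x^0\|$, at least one of the following holds:

(a) VI$(X,F)$ has a solution in $B_\alpha$;

(b) there is a point $x^\alpha\in X$ with $\|x^\alpha\|=\alpha$ that satisfies (3) and (4) for some $\mu^\alpha>0$, $\lambda^\alpha\in R^m_+$, and $u^\alpha\in R^l$.

In particular, VI$(X,F)$ has a solution or an exceptional family.

**Proof.** Extend $F$ continuously to $R^n$ by (F2). Since $h(x)=A(x-x^0)$, we may delete redundant equations, giving them multiplier zero, and assume that the rows of $A$ are linearly independent.

*Step 1. The fixed point.* Let

$$W=\{(\lambda,u)\in R^m_+\times R^l:\ \|(\lambda,u)\|\le1\}.$$

For $x\in B_\alpha$ and $(\lambda,u)\in W$, put

$$\theta=1-\|(\lambda,u)\|, \tag{5}$$

$$L=\theta F(x)+\nabla g(x)^T\lambda+A^Tu, \tag{6}$$

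$$T(x,\lambda,u)=\Big(\rho_\alpha(x-L),\ \rho_1\big((\lambda+g(x))^+,\,u+h(x)\big)\Big). \tag{7}$$

The mapping $T$ sends the compact convex set $B_\alpha\times W$ into itself, and it is continuous by (F3). By (F1), it has a fixed point $(x,\lambda,u)$. By (2), there are $\mu,\nu\ge0$ such that

$$L+\mu x=0,\qquad \mu=0\ \text{ unless }\ \|x\|=\alpha, \tag{8}$$

$$(\lambda+g(x))^+=(1+\nu)\lambda,\qquad h(x)=\nu u,\qquad \nu=0\ \text{ unless }\ \theta=0. \tag{9}$$

The first equation in (9) gives $g_i(x)\le\nu\lambda_i$, with equality when $\lambda_i>0$. Hence,

$$g(x)\le\nu\lambda,\qquad \lambda_ig_i(x)=\nu\lambda_i^2,\quad i=1,\dots,m. \tag{10}$$

*Step 2. The inequality.* Let $y\in X$. By convexity, (9), and (10),

$$(y-x)^T\big(\nabla g(x)^T\lambda+A^Tu\big)\le\lambda^T\big(g(y)-g(x)\big)-u^Th(x)=\lambda^Tg(y)-\nu\|(\lambda,u)\|^2\le\lambda^Tg(y).$$

Multiplying $L+\mu x=0$ by $(y-x)^T$, we therefore obtain

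$$\theta\,(y-x)^TF(x)\ \ge\ \mu\,x^T(x-y)-\lambda^Tg(y),\qquad\forall y\in X. \tag{11}$$

*Step 3. The weight is positive.* Suppose that $\theta=0$. Since $\mu=0$ or $\|x\|=\alpha$, inequality (11) at $y=x^0$ gives

$$0\ \ge\ \mu\alpha(\alpha-\|x^0\|)+\sum_{i=1}^m\lambda_i\,|g_i(x^0)|.$$

By (1) and the choice of $\alpha$, this forces $\mu=0$ and $\lambda=0$. Now (8) reads $A^Tu=0$, so $u=0$. Thus $\theta=1$, a contradiction.

*Step 4. The alternative.* Since $\theta>0$, we have $\nu=0$. By (9) and (10), $x\in X$ and $\lambda_ig_i(x)=0$ for all $i$. If $\mu=0$, the right-hand side of (11) is nonnegative, so $x$ solves VI$(X,F)$ and (a) holds. If $\mu>0$, then $\|x\|=\alpha$, and dividing (8) by $\theta$ gives (b) with

$$x^\alpha=x,\qquad \mu^\alpha=\mu/\theta,\qquad \lambda^\alpha=2\lambda/\theta,\qquad u^\alpha=2u/\theta.$$

Finally, if VI$(X,F)$ has no solution, then (b) holds for every $\alpha>\|x^0\|$, and the points $x^\alpha$ form an exceptional family. □

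## 3. Relation to the Multiplier Rule and the Brouwer Theorem

Nothing in this section is needed for Theorem 2.1. The following classical rule is, up to scaling, the necessity part of Corollary 2.1 in Ref. 4. There, it is derived from the KKT theorem; here, it follows from (11).

**Corollary 3.1.** Let $X$ be as in Section 2, and let $x^*$ solve VI$(X,F)$. Then, there are $\lambda^*\in R^m_+$ and $u^*\in R^l$ such that

$$F(x^*)+\nabla g(x^*)^T\lambda^*+A^Tu^*=0,\qquad \lambda_i^*g_i(x^*)=0,\quad i=1,\dots,m.$$

**Proof.** Apply the proof of Theorem 2.1 to the mapping $G(x)=F(x^*)+x-x^*$, with $\alpha>\max\{\|x^0\|,\|x^*\|\}$. The fixed point has $x\in X$ and $\theta>0$. At $y=x^*$, the right-hand side of (11) is nonnegative. Hence,

$$0\le(x^*-x)^TG(x)=-(x-x^*)^TF(x^*)-\|x-x^*\|^2\le-\|x-x^*\|^2.$$

Thus $x=x^*$, and $\mu=0$ because $\|x^*\|<\alpha$. By (8) and (10), we can take $\lambda^*=\lambda/\theta$ and $u^*=u/\theta$. □

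**Remark 3.1.** Any proof of Theorem 2.1 must quote or establish a result as strong as the Brouwer theorem. Indeed, let $f:B_1\to B_1$ be continuous, and take $X=R^n$, with no constraints, and $F(x)=x-f(\rho_1(x))$. Equation (3) becomes

$$(1+\mu^\alpha)x^\alpha=f(\rho_1(x^\alpha)),$$

which gives $\|x^\alpha\|<1$. So there is no exceptional family, and VI$(X,F)$ has a solution $x$. Since $X=R^n$, we have $F(x)=0$. Hence $x\in B_1$ and $x=f(x)$.

## 4. Conclusions

We have proved the theorem of Zhao, Han, and Qi under its original assumptions, with a fixed-point mapping built from positive parts and two radial retractions. Because the multipliers are coordinates of the fixed point, no separate multiplier theorem is required. Apart from the Brouwer theorem, the only results quoted are the Tietze theorem and the continuity of the gradient of a differentiable convex function. These two serve only to make the mapping well defined and continuous.

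## References

1. SMITH, T. E., *A Solution Condition for Complementarity Problems with an Application to Spatial Price Equilibrium*, Applied Mathematics and Computation, Vol. 15, pp. 61–69, 1984.
2. ISAC, G., BULAVSKI, V., and KALASHNIKOV, V., *Exceptional Families, Topological Degree, and Complementarity Problems*, Journal of Global Optimization, Vol. 10, pp. 207–225, 1997.
3. ZHAO, Y. B., *Exceptional Families and Finite-Dimensional Variational Inequalities over Polyhedral Convex Sets*, Applied Mathematics and Computation, Vol. 87, pp. 111–126, 1997.
4. ZHAO, Y. B., HAN, J. Y., and QI, H. D., *Exceptional Families and Existence Theorems for Variational Inequality Problems*, Journal of Optimization Theory and Applications, Vol. 101, pp. 475–495, 1999.
5. HARTMAN, P., and STAMPACCHIA, G., *On Some Nonlinear Elliptic Differential-Functional Equations*, Acta Mathematica, Vol. 115, pp. 271–310, 1966.
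6. NGUYEN NHAT HUY and DOAN QUANG TIEN, *Degree Theory and Its Applications: Zeros of Continuous Maps under a Boundary Sign Condition*, arXiv:2612.41146, 2026.
7. ZHAO, Y. B., and HAN, J. Y., *Exceptional Family of Elements for a Variational Inequality Problem and Its Applications*, Journal of Global Optimization, Vol. 14, pp. 313–330, 1999.
8. ISAC, G., *Leray–Schauder Type Alternatives, Complementarity Problems, and Variational Inequalities*, Springer, New York, New York, 2006.
9. SCHAEFER, H., *Über die Methode der a priori-Schranken*, Mathematische Annalen, Vol. 129, pp. 415–416, 1955.
10. ARROW, K. J., HURWICZ, L., and UZAWA, H., *Studies in Linear and Nonlinear Programming*, Stanford University Press, Stanford, California, 1958.
11. JOHN, F., *Extremum Problems with Inequalities as Subsidiary Conditions*, Studies and Essays Presented to R. Courant on His 60th Birthday, Interscience, New York, New York, pp. 187–204, 1948.
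12. BLOT, J., *On the Multiplier Rules*, arXiv:1409.2087, 2014.
13. BASILE, A., DE SIMONE, A., and TARANTINO, C., *Lagrange Multipliers Before the Maximum*, arXiv:2612.46619, 2026.
14. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
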